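# Closed Treatment Manifolds Matched by Wasserstein Effects in a Fixed Outcome Dimension Are Flat

Claude

*Autonomous unpublished manuscript*

## Abstract

The effect of replacing one treatment by another can be measured by the 2-Wasserstein distance between their outcome laws. When the treatments lie on a manifold, one may want these effects to reproduce its geodesic distances. We determine the closed Riemannian manifolds for which this is possible, to arbitrary accuracy, with outcomes of some fixed dimension: they are exactly the flat ones. A flat $m$-manifold needs at most $m+1$ outcome coordinates, and this is optimal up to an additive $2$. On every other closed manifold, including the round sphere, outcomes in $\mathbb R^d$ leave an error at least inverse polynomial in $d$, whatever the outcome laws, covariates and number of treatments. Previously known curvature restrictions do not involve the outcome dimension, and spheres satisfy them.

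## 1. Introduction

Liang and Zhang (2026) study causal inference with $K$ treatments and define the individual effect of a pair of treatments as a Wasserstein distance. They also place the treatments on a manifold and train a generator whose counterfactual interpolations are meant to be Wasserstein geodesics. After an experiment on a cycle, they suggest that the method extends to arbitrary Riemannian manifolds, giving tori and cycles as examples.

This raises a question that precedes any choice of architecture. The outcome has a fixed number $d$ of coordinates. *Which treatment manifolds can be reproduced by the Wasserstein effects of such an outcome?*

Existing theory gives two kinds of information. First, there are necessary conditions that hold for all $d$: nonnegative curvature, the tree comparisons of Lebedeva, Petrunin and Zolotov (2019), and nonnegative cross-curvature (Léger, Todeschi and Vialard, 2024). Second, Zolotov (2019) approximates spheres and other quotients of compact Lie groups arbitrarily well, using a dimension that grows with the accuracy. No condition valid for all $d$ can decide whether this growth is necessary. One might expect that it is not, since measures on $\mathbb R^3$ already approximate the square root of every finite metric (Andoni, Naor and Neiman, 2018).

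We show that the growth is necessary as soon as a closed manifold has any curvature. Appendix A discusses related work. Our contributions are:

1. For every non-flat closed manifold, outcomes in $\mathbb R^d$ leave an error of at least $c\,(d\log 2d)^{-160}$ (Theorem 3.4).
2. Every flat closed $m$-manifold can be matched arbitrarily well with $d=m+1$, and some cannot with $d=m-2$ (Theorem 4.1 and Proposition 4.3). Up to finite quotients, tori and cycles are therefore the only closed examples.
3. For spheres and other normal homogeneous spaces, error $O(d^{-2})$ is attainable (Proposition 4.4). When they are curved, the dimension they require is thus polynomial in the inverse accuracy.

## 2. Framework

Let $\mathcal M$ be a smooth Riemannian manifold of dimension $m$ that is *closed*: compact, connected and without boundary. Write $g$ for its metric and $|pq|$ for geodesic distance.

A *model with outcome dimension $d$* consists of:

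- treatment locations $p_0,\dots,p_{K-1}\in\mathcal M$;
- a covariate $X$ with values in a standard Borel space;
- conditional outcome laws $P_{j,x}=P_{Y(j)\mid X=x}$ on $\mathbb R^d$, with $\mathbb E|Y(j)|^2<\infty$.

The laws may be true or fitted. The individual effects and their root mean squares are
$$\tau_{jk}(x)=\mathcal W_2(P_{j,x},P_{k,x}),\qquad \bar\tau_{jk}=\big(\mathbb E\,\tau_{jk}(X)^2\big)^{1/2}.$$
We formalize agreement with the manifold as follows.

**Definition 2.1.** A model is *$\delta$-consistent* if every point of $\mathcal M$ is within $\delta$ of some $p_j$, and
$$\big|\bar\tau_{jk}-|p_jp_k|\big|\le\delta\quad\text{for all }j,k.$$
Let $\delta_d(\mathcal M)$ be the infimum of the $\delta>0$ for which a $\delta$-consistent model with outcome dimension $d$ exists.

In such a model the effects are additive, up to $3\delta$, along shortest paths of $\mathcal M$. Only the averages are constrained, so different individuals may respond to different parts of the geometry.

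**Routes.** Fix a $\delta$-consistent model and a Borel map $j(\cdot)$ with $|p\,p_{j(p)}|\le\delta$. A *route* is a finite sequence $\alpha=(q_0,\dots,q_k)$ of points of $\mathcal M$, with end $\bar\alpha=q_k$. Appending a point $q$ gives the route $\alpha q$. For $v\in T_{\bar\alpha}\mathcal M$, we write $\alpha v$ for the route obtained by appending $\exp_{\bar\alpha}v$.

We use $a\cdot b$ and $|a|$ in $\mathbb R^d$. For random vectors we use $\langle a,b\rangle=\mathbb E[a\cdot b]$ and $\|a\|^2=\mathbb E|a|^2$, and call the resulting Hilbert space $\mathbb H$.

**Lemma 2.2 (Glued outcomes).** There are random vectors $Y_\alpha\in\mathbb H$, one for each route, with the following properties.

**(G1)** $\|Y_\alpha-Y_\beta\|\ge|\bar\alpha\bar\beta|-3\delta$ and $\|Y_{\alpha q}-Y_\alpha\|\le|\bar\alpha q|+3\delta$.

**(G2)** If $\alpha_1,\dots,\alpha_n$ have the same end and $\alpha_{n+1}=\alpha_1$, then for every $q$, almost surely,
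$$\sum_{l=1}^nY_{\alpha_lq}\cdot(Y_{\alpha_{l+1}}-Y_{\alpha_l})\le0.$$

**(G3)** The law of $(Y_\alpha,Y_{\alpha q_1},\dots,Y_{\alpha q_m})$ depends only on $j(\bar\alpha),j(q_1),\dots,j(q_m)$.

Property (G1) is an approximate tree comparison and concerns only $L^2$ distances. Property (G2) holds for each realization in $\mathbb R^d$, which is what will allow us to detect $d$.

Rescaling distances rescales $\delta_d$ by the same factor, so the following normalization costs nothing in the lower bound.

**Assumption 2.3.** The injectivity radius of $\mathcal M$ is at least $10$, and $\delta\le1$. We set $\eta=\delta^{1/16}$.

Constants $c,C$ and those implicit in $O(\cdot)$ depend only on $\mathcal M$. In particular, they do not depend on $d$, $K$ or the model. Errors in random vectors are measured in $\|\cdot\|$, and errors in linear maps in operator norm.

## 3. Theoretical Analysis

The lower bound has three steps.

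1. Along a geodesic of treatments, the outcome moves almost in a straight line.
2. A small detour in a curved region changes the velocity of the outcome. Detours at distant times change it in almost orthogonal directions of $\mathbb R^d$.
3. On a closed manifold, some geodesic returns to the curved region more often than $d$ dimensions allow.

The proofs are in Appendix B. Lemmas 3.1–3.3 are stated under Assumption 2.3.

### 3.1 Linearization along Routes

Fix a Borel orthonormal frame $f_1(p),\dots,f_m(p)$. For a route $\alpha$ ending at $p$, define a linear map $U_\alpha:T_p\mathcal M\to\mathbb H$ by
$$U_\alpha f_i(p)=Y_{\alpha f_i(p)}-Y_\alpha .$$
We also regard $U_\alpha$ as a random $d\times m$ matrix. Its adjoint $U_\alpha^*$ is taken with respect to $\mathbb H$. Let $\Pi_{pq}$ denote parallel transport along the shortest geodesic from $p$ to $q$.

**Lemma 3.1 (Approximate frames).** Let $\alpha$ end at $p$ and $\beta$ at $q$.

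(a) $U_\alpha^*U_\alpha=I+O(\eta^2)$, and $Y_{\alpha w}=Y_\alpha+U_\alpha w+O(\eta^2)$ for $|w|\le3$.

(b) If $\beta=\alpha v$ with $|v|\le2$, then $U_\beta^*U_\alpha=\mathrm D\exp_p(v)+O(\eta)$.

(c) If $\beta=\alpha v$ with $|v|\le2$, then $U_\beta\Pi_{pq}v=U_\alpha v+O(\eta)$.

(d) If $|pq|\le1$, then $U_\beta\Pi_{pq}=U_\alpha+O(\|Y_\alpha-Y_\beta\|+\eta)$.

### 3.2 The Effect of a Detour

For $v\in T_p\mathcal M$ shorter than the injectivity radius, let $H(v)$ be the Hessian at $p$ of half the squared distance to $\exp_pv$, viewed as a symmetric endomorphism. Put
$$S(v)=2I-H(v)-H(-v).$$
The standard expansion $H(v)=I-\frac13R(\cdot,v)v+O(|v|^3)$, where $R$ is the curvature tensor, gives
$$S(v)=\tfrac23R(\cdot,v)v+O(|v|^3).\tag{1}$$

Fix a unit-speed geodesic $\gamma$ and an integer $N\ge5$. Write $Y_k$ and $U_k$ for the outcome and frame of the route $(\gamma(0),\gamma(1),\dots,\gamma(k))$. For each integer $t\in[2,N-2]$, choose a unit vector $z_t\in T_{\gamma(t)}\mathcal M$.

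The *kink* of a sequence $(q_k)$ at $k$ is
$$\kappa_k=\log_{q_k}q_{k-1}+\log_{q_k}q_{k+1}.$$
The sequence $(\gamma(k))$ has no kinks. Moving $\gamma(t)$ to $\exp(hz_t)$ creates kinks at $k=t-1,t,t+1$. After parallel transport to $\gamma(k)$, these equal $hw_{t,k}+O(h^2)$, where
$$w_{t,t\pm1}=\mathrm D\log_{\gamma(t\pm1)}(\gamma(t))\,z_t,\qquad w_{t,t}=-\big(H(\dot\gamma(t))+H(-\dot\gamma(t))\big)z_t .$$
Define the random vector
$$b_t=\sum_{k=t-1}^{t+1}U_kw_{t,k}.$$
It is the first-order change in outcome velocity that remains after the route has rejoined $\gamma$.

**Lemma 3.2 (Curvature deflects the outcome).** We have $\|b_t\|=O(1)$ and
$$U_t^*b_t=S(\dot\gamma(t))z_t+O(\eta).$$

**Lemma 3.3 (Distant deflections are almost orthogonal).** If $\eta\le N^{-10}$, then for all integers $s,t\in[2,N-2]$,
$$\mathbb E\,|b_s\cdot b_t|\le\frac{C}{1+|s-t|}.$$

The absolute value is inside the expectation. Orthogonality in $\mathbb H$ would impose no restriction, whereas orthogonality in $\mathbb R^d$ does.

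### 3.3 The Lower Bound

**Theorem 3.4 (Curved manifolds).** If $\mathcal M$ is closed and not flat, there is $c>0$ such that
$$\delta_d(\mathcal M)\ge c\,(d\log 2d)^{-160}\qquad\text{for every }d\ge1.$$

The obstruction persists for a mean squared loss of the kind used in training.

**Corollary 3.5 (Loss floor).** Let $0<r<\delta_d(\mathcal M)/3$. Suppose a model has outcome dimension $d$, and every open ball of radius $r$ contains at least a fraction $w>0$ of its treatments. Then
$$\frac1{K^2}\sum_{j,k}\mathbb E\big(\tau_{jk}(X)-|p_jp_k|\big)^2\ \ge\ \frac1{K^2}\sum_{j,k}\big(\bar\tau_{jk}-|p_jp_k|\big)^2\ \ge\ 9w^2r^2 .$$

In particular, on a curved closed manifold these losses stay bounded away from zero as the treatments become equidistributed.

## 4. Generative Constructions and Geometry

The constructions in this section use no covariates.

**Theorem 4.1 (Flat manifolds).** Let $\mathcal M$ be closed and flat. For every $\varepsilon\in(0,1)$ there are finitely supported laws $(\mu_p)_{p\in\mathcal M}$ on $\mathbb R^{m+1}$ with
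$$(1-\varepsilon)|pq|\le\mathcal W_2(\mu_p,\mu_q)\le|pq|.$$

Together with Theorem 3.4, this answers the question of the introduction.

**Corollary 4.2 (Characterization).** For a closed Riemannian $m$-manifold, the following are equivalent.

1. $\delta_d(\mathcal M)=0$ for some $d$.
2. For some $d$, every finite subset of $\mathcal M$ embeds in $(\mathcal P_2(\mathbb R^d),\mathcal W_2)$ with bi-Lipschitz distortion arbitrarily close to $1$.
3. $\mathcal M$ embeds in $(\mathcal P_2(\mathbb R^{m+1}),\mathcal W_2)$ with distortion arbitrarily close to $1$.
4. $\mathcal M$ is flat.

The dimension $m+1$ is nearly optimal.

**Proposition 4.3.** For every $m\ge3$, some closed flat $m$-manifold has $\delta_{m-2}(\mathcal M)>0$.

Finally, a quantitative form of Zolotov's construction shows that polynomial decay is the right type of bound in Theorem 3.4.

**Proposition 4.4.** Let $G$ be a compact connected Lie group with a bi-invariant metric, let $G_0$ be a closed subgroup, and give $\mathcal M=G/G_0$ the quotient metric. Then $\delta_d(\mathcal M)\le Cd^{-2}$.

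For example, treatments that rotate an object in the plane can be matched arbitrarily well by a bivariate outcome. For rotations in space, $\mathcal M=SO(3)$, the outcome dimension needed for accuracy $\delta$ lies between $c\,\delta^{-1/161}$ and $C\delta^{-1/2}$.

## 5. Conclusion

With a fixed outcome dimension, Wasserstein effects can reproduce a closed treatment manifold to arbitrary accuracy exactly when it is flat. Closedness matters: nondegenerate Gaussian laws on $\mathbb R^2$ form a curved manifold that is reproduced exactly (Takatsu, 2011).

We have not determined the optimal rate. For the sphere, our bounds place the exponent between $2$ and $160$, and we made no attempt to optimize the latter.

## Appendix A. Related Work

**Subsets of Wasserstein space.** The closest work is Zolotov (2019). He shows that, when dimensions are unrestricted, Euclidean Wasserstein spaces, closed flat manifolds and quotients of compact bi-invariant Lie groups approximate the same finite metrics. Corollary 4.2 separates flat from curved manifolds once the dimension is fixed. Both of our constructions use his device of lifting a point to the uniform law on a fibre and then applying a Nash embedding. The group construction has an antecedent in Terng and Thorbergsson (1995).

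Kloeckner (2010) proved that $\mathbb R^{d+1}$ does not embed isometrically in $\mathcal P_2(\mathbb R^d)$. That obstruction depends on $d$, but it needs complete lines and is invisible on bounded sets.

**Comparison inequalities.** Lebedeva, Petrunin and Zolotov (2019) introduced tree comparison. They also recover isometric copies of tangent spaces from pairs of opposite points, and Lemma 3.1 develops that idea with error bounds. Their conditions, and those of Léger, Todeschi and Vialard (2024), hold on round spheres.

**Sources of the method.** The symplectic quantity in the proof of Lemma 3.3 reflects the known fact that graphs of optimal maps are Lagrangian (see Kim and McCann, 2010). Averaging over the geodesic flow to force flatness goes back to Hopf (1948). The variations produced by detours are analogues of the holonomy Jacobi fields of a Riemannian submersion (Gromoll and Walschap, 2009). Here no smooth submersion is available, and $\mathbb H$ may be infinite-dimensional.

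## Appendix B. Proofs

### B.1 Preliminaries and auxiliary tools

We use the following standard results.

- Optimal quadratic couplings can be chosen measurably in their marginals. Their supports are cyclically monotone: points $(y_l,y_l')$ of the support satisfy $\sum_ly'_l\cdot(y_{l+1}-y_l)\le0$, with cyclic indices (Villani, 2009, Corollary 5.22 and Theorem 5.10).
- The geodesic flow of a closed manifold preserves the Liouville probability measure $\lambda$ on unit tangent vectors.
- By Bieberbach's theorem, a closed flat manifold is $\mathbb R^m/\Gamma$, where the translations in $\Gamma$ form a lattice that is normal and of finite index.
- A closed Riemannian $m$-manifold that embeds smoothly in $\mathbb R^{m+1}$ has a $C^1$ isometric embedding there (Nash, 1954; Kuiper, 1955). Every closed Riemannian manifold has a smooth isometric embedding in some Euclidean space (Nash, 1956).

We also need a familiar trace bound. For finitely many $b_t\in\mathbb R^d$, let $Q=\sum b_tb_t^\top/|b_t|$, omitting zero vectors. Then
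$$\Big(\sum_t|b_t|\Big)^2=(\operatorname{tr}Q)^2\le d\operatorname{tr}(Q^2)\le d\sum_{s,t}|b_s\cdot b_t|.\tag{2}$$

### B.2 Proof of Lemma 2.2

Choose optimal couplings $\pi^x_{jk}$ of $P_{j,x}$ and $P_{k,x}$, measurably in $x$. The nonempty finite sequences of treatment labels form a countable forest. Given $X=x$, draw the outcome at each root $(j)$ from $P_{j,x}$. Then draw the outcome at $(\dots,j,k)$, using fresh randomness, from the conditional law of $\pi_{jk}^x$ given the outcome at its parent $(\dots,j)$. For $\alpha=(q_0,\dots,q_k)$, let $Y_\alpha$ be the outcome at $(j(q_0),\dots,j(q_k))$.

By induction, given $X$, the vector $Y_\alpha$ has law $P_{j(\bar\alpha),X}$ and the pair $(Y_\alpha,Y_{\alpha q})$ has law $\pi^X_{j(\bar\alpha)j(q)}$. Hence
$$\|Y_\alpha-Y_\beta\|\ge\bar\tau_{j(\bar\alpha)j(\bar\beta)},$$
with equality when $\beta=\alpha q$. Since $\big|\bar\tau_{j(p)j(q)}-|pq|\big|\le3\delta$, this gives (G1). The pairs in (G2) almost surely lie in the support of one optimal coupling, so cyclical monotonicity applies. Property (G3) follows from the construction. ∎

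### B.3 Proof of Lemma 3.1

All distances in this proof are at most $6$. In this range, geodesics are minimizing and squared distance is smooth with bounded derivatives.

**(a)** Put $\phi(v)=Y_{\alpha v}-Y_\alpha$ for $|v|\le3$. By (G1), $\|\phi(v)\|^2=|v|^2+O(\delta)$ and
$$2\langle\phi(v),\phi(w)\rangle\le|v|^2+|w|^2-|\exp_pv\ \exp_pw|^2+O(\delta).\tag{3}$$
For $w=-sv$ with $0\le s\le1$, the right side is $-2s|v|^2+O(\delta)$. Therefore
$$\|\phi(-sv)+s\phi(v)\|^2=O(\delta).\tag{4}$$
Applying this also to $-v$, we obtain $\phi(sv)=s\phi(v)+O(\delta^{1/2})$ for all $|s|\le1$.

The first variation formula gives
$$|\exp_pv\ \exp_p(sw)|^2=|v|^2-2s\,g(v,w)+O(s^2).$$
Substituting $sw$ for $w$ in (3) now yields
$$s\langle\phi(v),\phi(w)\rangle\le s\,g(v,w)+O(s^2+\delta^{1/2}).$$
Taking $s=\pm\delta^{1/4}$ shows that $\langle\phi(v),\phi(w)\rangle=g(v,w)+O(\eta^4)$. This proves the first claim. For $w=\sum w_if_i(p)$, expanding the square gives $\|\phi(w)-\sum w_i\phi(f_i(p))\|^2=O(\eta^4)$, which is the second.

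**(b)** Let $w\in T_p\mathcal M$ and $z\in T_q\mathcal M$ be unit vectors, and let $|s|\le1$. By (a),
$$\|Y_{\alpha(v+sw)}-Y_{\beta z}\|^2=1-2s\langle U_\alpha w,U_\beta z\rangle+O(s^2+\eta^2).$$
The squared distance between the ends of these routes is
$$1-2s\,g(\mathrm D\exp_p(v)w,z)+O(s^2).$$
Apply (G1) with $s=\pm\eta$.

**(c)** Write $v=te$ with $|e|=1$ and $0\le t\le2$, and put $z=\Pi_{pq}e$. The routes $\alpha(-e)$ and $\beta z$ end at distance $t+2$. By (a) and (G1),
$$\|(1+t)U_\alpha e+U_\beta z\|\ge t+2-O(\eta^2).$$
Squaring gives $\langle U_\alpha e,U_\beta z\rangle\ge1-O(\eta^2)$. Hence $\|U_\alpha e-U_\beta z\|=O(\eta)$.

**(d)** Put $\Delta=Y_\beta-Y_\alpha$. The frames are bounded by (a), so we may assume $\|\Delta\|\le1$. Let $z=\log_pq$ and let $e\in T_p\mathcal M$ be a unit vector. Then
$$|\exp_p(\mp e)\ \exp_q(\pm\Pi_{pq}e)|^2=4\pm4g(z,e)+O(|z|^2).$$
Indeed, the first-order displacement of the second point is the value of a Jacobi field with $J(0)=z$ and $J'(0)=0$, and such a field has constant tangential component.

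Put $W=U_\beta\Pi_{pq}e+U_\alpha e$. By (a),
$$Y_{\beta(\pm\Pi_{pq}e)}-Y_{\alpha(\mp e)}=\Delta\pm W+O(\eta^2).$$
Apply (G1) for both signs and add the squares. The first-order terms cancel, leaving
$$\|\Delta\|^2+\|W\|^2\ge4-O(|z|^2+\eta^2).$$
The parallelogram identity then gives
$$\|U_\beta\Pi_{pq}e-U_\alpha e\|^2\le\|\Delta\|^2+O(|z|^2+\eta^2).$$
Finally, $|z|\le\|\Delta\|+3\delta$ by (G1). ∎

### B.4 Proof of Lemma 3.2

The vectors $w_{t,k}$ and the maps $U_k$ are bounded, so $\|b_t\|=O(1)$. Lemma 3.1(b) gives
$$U_t^*U_{t-1}w_{t,t-1}=z_t+O(\eta).$$

The Wronskian of two Jacobi fields is constant. Consequently the adjoint of $\mathrm D\exp_{\gamma(t)}(\dot\gamma(t))$ is $\mathrm D\exp_{\gamma(t+1)}(-\dot\gamma(t+1))$. Taking adjoints in Lemma 3.1(b) therefore gives
$$U_t^*U_{t+1}w_{t,t+1}=z_t+O(\eta).$$

By Lemma 3.1(a), $U_t^*U_tw_{t,t}=w_{t,t}+O(\eta)$. The three main terms sum to $2z_t+w_{t,t}=S(\dot\gamma(t))z_t$. ∎

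### B.5 Proof of Lemma 3.3

For $|s-t|\le2$, use Cauchy–Schwarz. Assume now that $t\ge s+3$. Put $\varepsilon=N^{-5}$, so that $\eta\le\varepsilon^2$.

**Step 1: A circle of routes.** For an angle $\theta$, modify $(\gamma(0),\dots,\gamma(N+1))$ by moving $\gamma(s)$ to $\exp(\varepsilon\cos\theta\,z_s)$ and $\gamma(t)$ to $\exp(\varepsilon\sin\theta\,z_t)$. Let $q_k^\theta$, $Y^\theta_k$, $U_k^\theta$ and $\kappa_k^\theta$ be the points, outcomes, frames and kinks along this route. Its steps have length at most $2$. By Lemma 3.1(a) and (c),
$$Y^\theta_{k\pm1}-Y^\theta_k=U^\theta_k\log_{q_k^\theta}q^\theta_{k\pm1}+O(\eta).$$
The same holds along the unmodified route. Thus $Z_k^\theta=Y_k^\theta-Y_k$ satisfies $Z_0^\theta=Z_1^\theta=0$ and
$$Z^\theta_{k+1}-2Z^\theta_k+Z^\theta_{k-1}=U_k^\theta\kappa_k^\theta+O(\eta).$$
Summing twice, for $i\le N+1$,
$$Z_i^\theta=\sum_{k=1}^{i-1}(i-k)\,U_k^\theta\kappa_k^\theta+O(\eta N^2).\tag{5}$$

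**Step 2: Linearization.** At most six kinks are nonzero, and each is $O(\varepsilon)$. Hence (5) gives $\|Z_i^\theta\|=O(\varepsilon N)$. Lemma 3.1(d) then gives
$$U_k^\theta\,\Pi_{\gamma(k)q_k^\theta}=U_k+O(\varepsilon N).$$
It follows that
$$U_k^\theta\kappa_k^\theta=\varepsilon\cos\theta\,U_kw_{s,k}+O(\varepsilon^2N)\qquad\text{for }|k-s|\le1,$$
and likewise near $t$, with $\sin\theta$ in place of $\cos\theta$.

For $r\in\{s,t\}$, define
$$a_r=U_{r-1}w_{r,r-1}-U_{r+1}w_{r,r+1},\qquad\Lambda_r(i)=a_r+(i-r)b_r .$$
Then $\|a_r\|=O(1)$. Substituting into (5), for $i\in\{N,N+1\}$,
$$Z_i^\theta=\varepsilon\big(\cos\theta\,\Lambda_s(i)+\sin\theta\,\Lambda_t(i)\big)+O(\varepsilon^2N^2).\tag{6}$$

**Step 3: Cyclical monotonicity in both directions.** Let $n=N^2$, $\vartheta=2\pi/n$ and $\theta_l=l\vartheta$. All the modified routes are at $\gamma(N)$ at time $N$, and continue to $\gamma(N+1)$. Apply (G2) in both cyclic orders. Subtracting the common vectors $Y_N$ and $Y_{N+1}$ does not change the cyclic sums, so almost surely
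$$\frac1{n\varepsilon^2}\sum_{l=1}^nZ_{N+1}^{\theta_l}\cdot\big(Z_N^{\theta_{l\pm1}}-Z_N^{\theta_l}\big)\le0.$$

Write $A=\Lambda_s(N)$, $B=\Lambda_t(N)$, $A'=A+b_s$ and $B'=B+b_t$. All four have norm $O(N)$. By (6) and Cauchy–Schwarz, the left side above equals
$$\frac{\cos\vartheta-1}{2}\,(A'\cdot A+B'\cdot B)\ \pm\ \frac{\sin\vartheta}{2}\,\omega,\qquad\omega=A'\cdot B-B'\cdot A,$$
up to an error with $L^1$ norm $O(\varepsilon N^3)$. Both inequalities hold almost surely, so
$$\sin\vartheta\ \mathbb E|\omega|=O(\vartheta^2N^2+\varepsilon N^3)=O(N^{-2}).$$
Therefore $\mathbb E|\omega|=O(1)$.

**Step 4: Conclusion.** Expanding $\omega$ gives
$$\omega=b_s\cdot a_t-b_t\cdot a_s-(t-s)\,b_s\cdot b_t .$$
The first two terms are $O(1)$ in $L^1$. Hence $(t-s)\,\mathbb E|b_s\cdot b_t|=O(1)$. ∎

### B.6 Proof of Theorem 3.4

**Step 1: Normalization.** Since $\mathcal M$ is not flat, $m\ge2$ and (1) provides arbitrarily short vectors $v$ with $S(v)\ne0$. The endomorphism $S(v)$ is unchanged when the metric is rescaled. We may therefore assume that the injectivity radius is at least $10$ and that, for some $c_0>0$, the open set
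$$\mathcal C=\{v:\ |v|=1,\ \|S(v)\|_{\mathrm{op}}>c_0\}$$
is nonempty. In particular $\lambda(\mathcal C)>0$.

Consider a $\delta$-consistent model and an integer $N$ with $\delta\le N^{-160}$, so that $\eta\le N^{-10}$. Assume that $N$ exceeds a sufficiently large constant depending only on $\mathcal M$. We will show that $N\le Cd\log N$.

**Step 2: Good directions.** Deflections at different times could be almost orthogonal simply because they are supported on different events. To exclude this, we compare them all with the velocity of the outcome along the geodesic.

Let $L\ge1$ be a constant to be chosen. For a unit vector $v\in T_p\mathcal M$ and a route $\alpha$ ending at $p$, put
$$F(v)=\mathbb E\big[\,|U_\alpha|^2\,\mathbf 1\{|U_\alpha|>L|U_\alpha v|\}\big],$$
where $|U_\alpha|$ is the operator norm of the random matrix. By (G3), $F$ does not depend on $\alpha$ and is Borel.

For a fixed matrix $U$ with top right singular vector $e$, we have $|Uv|\ge|U|\,|g(e,v)|$. So the indicator equals $1$ on only an $O(1/L)$ fraction of the unit sphere. Also
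$$\mathbb E|U_\alpha|^2\le\sum_i\|U_\alpha f_i(p)\|^2=O(1).$$
Fubini's theorem gives $\int F\,\mathrm d\lambda=O(1/L)$. By Markov's inequality, for large $L$ the set
$$\mathcal G=\{v\in\mathcal C:\ F(v)\le L^{-1/2}\}$$
has $\lambda(\mathcal G)\ge\lambda(\mathcal C)/2$.

**Step 3: A geodesic with many good times.** Draw $\dot\gamma(0)$ from $\lambda$. By invariance, the set
$$\mathcal I=\{t\in\{2,\dots,N-2\}:\ \dot\gamma(t)\in\mathcal G\}$$
has expected size $(N-3)\lambda(\mathcal G)$. Fix a geodesic with $|\mathcal I|\ge(N-3)\lambda(\mathcal C)/2$.

For $t\in\mathcal I$, take $z_t$ to be a unit eigenvector of $S(\dot\gamma(t))$ whose eigenvalue has modulus greater than $c_0$. Choose the other $z_t$ arbitrarily. For $t\in\mathcal I$, Lemma 3.2 and Cauchy–Schwarz give
$$c_0-O(\eta)\le|\langle b_t,U_tz_t\rangle|\le\mathbb E\big[|b_t||U_t|\big]\le L\,\mathbb E\big[|b_t||U_t\dot\gamma(t)|\big]+\|b_t\|L^{-1/4}.$$
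Now fix $L$, depending only on $\mathcal M$, so large that Step 2 applies and the last term is at most $c_0/4$.

Let $u=U_0\dot\gamma(0)$, so that $\|u\|=O(1)$. Iterating Lemma 3.1(c) gives
$$U_t\dot\gamma(t)=u+O(N\eta)=u+O(N^{-9}).$$
For large $N$ we conclude that
$$\mathbb E\big[|b_t||u|\big]\ge\frac{c_0}{2L}\qquad(t\in\mathcal I).$$

**Step 4: Counting dimensions.** Sum over $\mathcal I$, then apply Cauchy–Schwarz, (2) and Lemma 3.3:
$$cN\le\mathbb E\Big[|u|\sum_{t\in\mathcal I}|b_t|\Big]\le\|u\|\Big(d\sum_{s,t\in\mathcal I}\mathbb E|b_s\cdot b_t|\Big)^{1/2}\le C\sqrt{dN\log N}.$$
Thus $N\le Cd\log N$. This is false for $N=\lceil C'd\log2d\rceil$ when $C'$ is a large enough constant. For that $N$, every $\delta$-consistent model must have $\delta>N^{-160}$. ∎

### B.7 Proof of Corollary 3.5

The first inequality is the reverse triangle inequality in $L^2$. For the second, take a maximal $2r$-separated subset of $\mathcal M$. The open $r$-balls around its points are disjoint. Choose one treatment uniformly and independently from each ball.

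Every point of $\mathcal M$ is within $3r$ of a chosen treatment. Since $3r<\delta_d(\mathcal M)$, some chosen pair has error greater than $3r$. Any given pair of distinct treatments is chosen with probability at most $(wK)^{-2}$. Taking expectations,
$$9r^2\le(wK)^{-2}\sum_{j,k}\big(\bar\tau_{jk}-|p_jp_k|\big)^2.\qquad∎$$

### B.8 Proofs of Theorem 4.1 and Corollary 4.2

Write $\mathcal M=\mathbb R^m/\Gamma$, with translation lattice $\Lambda$. For each integer $n\ge1$, the torus $\mathbb T_n=\mathbb R^m/n\Lambda$ is a finite Riemannian cover of $\mathcal M$.

An $m$-torus embeds smoothly in $\mathbb R^{m+1}$, so there is a $C^1$ isometric embedding $\Psi:\mathbb T_1\to\mathbb R^{m+1}$. Uniform continuity of its derivative controls nearby pairs of points. Injectivity and compactness control all other pairs. Hence there is $\sigma>0$ with
$$\min\{(1-\varepsilon)|zz'|,\ \sigma\}\le|\Psi(z)-\Psi(z')|\le|zz'|.$$
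The map $\Psi_n(z)=n\Psi(z/n)$ satisfies the same inequalities on $\mathbb T_n$, with $n\sigma$ in place of $\sigma$. Choose $n$ with $n\sigma\ge\operatorname{diam}\mathcal M$. Let $\mu_p$ be the image under $\Psi_n$ of the uniform law on the fibre over $p$.

Lifting a shortest geodesic from $p$ to $q$ gives a bijection between the two fibres that moves each point by at most $|pq|$. This proves the upper bound. Any two points of these respective fibres are at distance at least $|pq|$, so their images are at distance at least $(1-\varepsilon)|pq|$. This proves the lower bound.

For Corollary 4.2, we have just shown that statement 4 implies statement 3, which clearly implies statement 2. Applying statement 2 to finite nets and rescaling the outcomes gives statement 1. Theorem 3.4 shows that statement 1 implies statement 4. ∎

### B.9 Proof of Proposition 4.3

**Step 1: The manifold.** Put $n=m-1$. There is $c_n>0$ such that every singular positive semidefinite $n\times n$ matrix $Q$ satisfies
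$$\operatorname{Ave}_{x,y}|x^\top Qy|\ge c_n\operatorname{tr}Q,\tag{7}$$
where $(x,y)$ is a uniformly random orthonormal pair. This follows by compactness, since the average vanishes only for scalar matrices.

Fix $\rho\ge10$ with $nc_n\rho^2>100$. Let $\Gamma$ act on $\mathbb R^n\times\mathbb R$, generated by the translations $10\rho\,\mathbb Z^n\times\{0\}$ and the map
$$(x,s)\mapsto(-x,s+20).$$
Every nonidentity element moves every point by at least $20$. So $\mathcal M=\mathbb R^m/\Gamma$ is closed and flat, with injectivity radius at least $10$.

Suppose there are $\delta$-consistent models with $d=n-1$ and $\delta\to0$. Below, $o(1)$ refers to this limit.

**Step 2: The outcomes are almost affine on the cover.** On a flat manifold, $\mathrm D\exp$ is parallel transport. Lemma 3.1(a) and (b) therefore show that, along a short step, the frame is parallel up to $O(\eta^{1/2})$.

Let $Y_0$ and $U$ be the outcome and frame of the one-point route at the image of the origin. Let $\alpha$ be a fixed route from that point with steps of length at most $1$, and let its lift end at $\tilde\alpha\in\mathbb R^m$. Identifying tangent spaces through the lift, we get
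$$Y_\alpha=Y_0+U\tilde\alpha+o(1),\qquad U_\alpha=U+o(1).$$

Take orthogonal $x,y\in\mathbb R^n$ of length $\rho$. Choose such routes with $\tilde\alpha=(x,0)$ and $\tilde\beta=(-x,20)$. They have the same end. Let $q$ be the image of $(y,0)$.

The unique lift of $q$ nearest to $(x,0)$ is $(y,0)$. Hence the geodesic with velocity $v=(y-x,0)$ is minimizing on $[-s,1]$ for some fixed $s>0$ with $s|v|\le1$. The computation (4) applies to this $v$ and gives
$$Y_{\alpha q}=Y_0+U(y,0)+o(1).$$
In the same way, $Y_{\beta q}=Y_0+U(-y,20)+o(1)$.

**Step 3: Monotonicity.** Write $Vx=U(x,0)$ and $u=U(0,10)$. Property (G2) for two routes says that $(Y_\alpha-Y_\beta)\cdot(Y_{\alpha q}-Y_{\beta q})\ge0$. Up to an error tending to zero in $L^1$, this gives
$$(Vx-u)\cdot(Vy-u)\ge0.$$
Adding the same inequality for $(-x,-y)$ gives $Vx\cdot Vy\ge-|u|^2$, with the same kind of error. Replacing $y$ by $-y$ gives the opposite bound. Thus
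$$\mathbb E|Vx\cdot Vy|\le100+o(1).$$

By bounded convergence we may average over $(x,y)$. The matrix $V^\top V$ is singular because $d<n$, and its expected trace is $n+o(1)$. So (7) gives $nc_n\rho^2\le100$, a contradiction. ∎

### B.10 Proof of Proposition 4.4

Let $\Psi:G\to\mathbb R^{d_0}$ be a smooth isometric embedding. Geodesics of $G$ have bounded acceleration in $\mathbb R^{d_0}$, so
$$|\Psi(a)-\Psi(b)|^2\ge\psi(|ab|),\qquad\psi(\theta)=\theta^2-C\theta^4.$$
Choose $\theta_0>0$ such that $\psi$ is increasing and convex on $[0,\theta_0]$.

Given a coset $p$ and an integer $n$, let $h_0=1$. Independently draw $h_1,\dots,h_{n-1}$ from Haar measure and $h_n$ uniformly from $p$. Put $g_i=h_{i-1}^{-1}h_i$, and let $\mu_p$ be the law of
$$Y=\sqrt n\,\big(\Psi(g_1),\dots,\Psi(g_n)\big)\in\mathbb R^{nd_0}.$$

**Upper bound.** Let $\theta=|pq|$, and choose $\xi$ in the Lie algebra with $|\xi|=\theta$ and $e^\xi p=q$. Replacing each $h_i$ by $e^{i\xi/n}h_i$ produces a sample from $\mu_q$. By bi-invariance, each $g_i$ moves by at most $\theta/n$. Hence $\mathcal W_2(\mu_p,\mu_q)\le\theta$.

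**Lower bound.** Take any $Y$ and $Y'$ in the two supports, and put $\theta_i=|g_ig_i'|$. Bi-invariance gives $\sum_i\theta_i\ge|h_nh_n'|\ge\theta$. We may assume $|Y-Y'|\le\operatorname{diam}\mathcal M$, since otherwise $|Y-Y'|\ge\theta$ already. For large $n$, this forces every $\theta_i\le\theta_0$. Jensen's inequality gives
$$|Y-Y'|^2\ge n\sum_i\psi(\theta_i)\ge n^2\psi(\theta/n)=\theta^2-C\theta^4/n^2 .$$

Thus $\mathcal W_2(\mu_p,\mu_q)=|pq|+O(n^{-2})$, uniformly in $p$ and $q$. Take $n=\lfloor d/d_0\rfloor$ and restrict to a sufficiently fine finite net. Small values of $d$ are absorbed into the constant. ∎
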